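# Exact Realization of Denoising Diffusion Flows by Nonlinear Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion-based control looks for a feedback under which the state density of a nonlinear system retraces a noising process. An underactuated system cannot implement the score, and the available guarantees do not relate its trajectories to those of the diffusion model. We prove that such a system can nevertheless reproduce the model itself. If the control vector fields satisfy the Lie bracket rank condition, then any smooth flow, and in particular the probability flow of a diffusion model, is realized by one smooth feedback in three senses at once. The densities agree exactly at every time. The flow maps agree exactly, for every initial state, on any prescribed discrete set of times. In between, the flow maps and finitely many of their derivatives are as close as desired. The drift, the domain and the density are arbitrary. On a compact manifold, it follows that a density trajectory restricts the terminal map only through its two endpoints. The corresponding statement is false for the double integrator.

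**Keywords:** Diffusion Models · Nonlinear Control Systems · Density Control · Geometric Control

## 1 Introduction

A feedback law acts on all initial states simultaneously, so it can be judged in two ways. One is by the motion of a population: a fleet of robots should keep a prescribed density as it crosses a workspace. The other is by the fate of each member: a given robot should stay in its corridor and reach its own destination. For a fully actuated system both goals are met by choosing a velocity field. For an underactuated system it is not clear that they are compatible.

Denoising Diffusion Probabilistic Models (DDPMs) supply both kinds of specification. The forward process gives a trajectory of densities between the target and the noise. The probability flow ODE [5] runs through these densities in reverse, and it assigns a path and an output to each noise sample.

Elamvazhuthi, Gadginmath and Pasqualetti [1] proposed letting a control system play the role of the reverse process. They observed that the score is usually not an admissible velocity, and they asked only for equality of the densities. This gives up the second specification. We show that there is no need to give it up. Under the same bracket condition, the closed loop can have the densities of the diffusion model at all times and also produce the same output from every initial state.

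### 1.1 Related work

**Diffusion based control.** For driftless bracket-generating systems on bounded non-characteristic domains, [1] inverts a sub-Laplacian to obtain a feedback for which the reversed heat flow is a solution of the Liouville equation. The sequel [2] treats further forward processes and linear systems, and obtains a measure on closed-loop trajectories from the superposition principle. Flow matching versions are developed in [3], and [4] surveys the subject. These results do not prescribe the closed-loop flow map.

**Control of densities and of diffeomorphisms.** On compact manifolds, Khesin and Lee [6] extended Moser's theorem [7] to driftless bracket-generating systems. Their argument tracks any smooth path of positive densities, with no control of the resulting map. Answering a question in [6], Agrachev and Caponigro [8] showed that a controllable driftless system reaches every diffeomorphism isotopic to the identity; see also [9]. There the intermediate densities are uncontrolled. Approximate tracking of trajectories and flows is studied in [10, 11], and approximate controllability on groups of volume-preserving diffeomorphisms in [12]. Thus each of our three conclusions has a predecessor. To our knowledge the two exact conclusions have not been obtained together, and Remark 1 shows that this is not a formal consequence of having each one.

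**Techniques.** Several ingredients are borrowed. Lemma A.1 is an operator form of Gromov's observation that closed forms of codegree one are cohomologous to horizontal ones ([13]; see [14, Proposition 55]). Linearizing along a nontrivial loop is Coron's return method [15]. Solving an underdetermined linear equation by algebra on its adjoint is due to Gromov [16, §2.3.8], and was combined with the return method in [17]. The conjugation of vector fields by reachable diffeomorphisms comes from the orbit theorem [18], and [8] combines it with the Nash–Moser theorem.

### 1.2 Contributions

First, we prove that every smooth flow is realized by a smooth feedback with exact densities, exact sampled maps and arbitrarily small error in between (Theorem 4.1). No assumption is made on the drift, the boundary of the domain, or the behavior at infinity. Second, we deduce that a nonholonomic system can have the same noise-to-sample map as a diffusion model (Corollary 4.2). Third, on compact manifolds we determine all terminal maps that are compatible with a given density trajectory (Corollary 4.3). Finally, we show in what respects the theorem is sharp (Proposition 4.4).

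## 2 Problem setting and preliminary notions

We study the control-affine system

$$\dot x=g_0(x)+\sum_{i=1}^m g_i(x)u_i,\qquad x\in\Omega. \tag{1}$$

Here $\Omega$ is a connected open subset of $\mathbb R^d$, or more generally a connected $d$-manifold without boundary. The vector fields are smooth, which always means $C^\infty$. The time interval $I$ is $[0,T]$ or $[0,T)$, and $T=\infty$ is allowed in the second case.

An *isotopy* is a smooth family $(\Phi_t)_{t\in I}$ of diffeomorphisms of $\Omega$ onto itself that starts at the identity. Its *generator* is $\partial_t\Phi_t\circ\Phi_t^{-1}$. A smooth feedback $u=\pi(t,x)$ is *complete* if $g_0+\sum_i\pi_ig_i$ generates an isotopy $\Psi$. All closed-loop trajectories then exist on $I$, are unique, and remain in $\Omega$. An initial density $p_0$ evolves as the pushforward $p^{\rm c}_t=(\Psi_t)_\#p_0$.

### 2.1 The probability flow

For $\Omega\subset\mathbb R^d$, the density of the forward process solves

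$$\partial_tp^{\rm f}=\Delta p^{\rm f}-\operatorname{div}(Vp^{\rm f}),\qquad p^{\rm f}_0=p_{\rm target},$$

with zero flux through the boundary. The reversed density $p_t=p^{\rm f}_{T-t}$ satisfies

$$\partial_tp_t+\operatorname{div}(p_tv_t)=0,\qquad v_t=\nabla\log p_t-V. \tag{2}$$

The flow $\Phi$ of $v$ is the *probability flow*. The sample generated from $x$ is $\lim_{t\to T}\Phi_t(x)$, when the limit exists.

The probability flow is an isotopy on $[0,T)$ in the usual settings. If $\Omega=\mathbb R^d$, $V=-cx$ with $c\ge0$, and the target has compact support, then $v_t$ grows at most linearly. If $V=0$ and $\Omega$ is a box or a bounded domain with smooth boundary, then $v_t$ is smooth on $\overline\Omega$ and tangent to the boundary.

### 2.2 DDPM realization problem

Let $j^\ell\phi(x)$ denote the $\ell$-jet of a map $\phi$ at $x$, and fix a distance on the manifold of $\ell$-jets. For $\Omega\subset\mathbb R^d$, one simply compares derivatives of order $0,\dots,\ell$.

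**Problem 1.** Let $\Phi$ be an isotopy, $p_0$ a smooth positive density, $\mathcal T\subset I$ a set with no accumulation point in $I$, $\ell\ge0$ an integer, and $\varepsilon:I\times\Omega\to(0,\infty)$ a continuous function. Find a complete feedback whose flow $\Psi$ satisfies

- **(i)** $(\Psi_t)_\#p_0=(\Phi_t)_\#p_0$ for all $t\in I$;
- **(ii)** $\Psi_t(x)=\Phi_t(x)$ for all $t\in\mathcal T$ and $x\in\Omega$;
- **(iii)** $\operatorname{dist}\big(j^\ell\Psi_t(x),j^\ell\Phi_t(x)\big)<\varepsilon(t,x)$ for all $t\in I$ and $x\in\Omega$.

For the probability flow, condition (i) is the DDPM control problem of [1].

**Remark 1 (The two exact conditions can conflict).** Consider $\dot x_1=x_2$, $\dot x_2=u$. Let $p_0$ be the standard Gaussian, and let $\Phi_t$ be rotations with $\Phi_T=-\mathrm{id}$. The feedback $u=-x_1$ achieves (i). The feedback $u=-\omega^2x_1$ with $\cos\omega T=-1$ achieves (ii) for $\mathcal T=\{T\}$. A feedback achieving both would give

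$$2\,\mathbb E|x_1(0)|=\mathbb E|x_1(T)-x_1(0)|\le\int_0^T\mathbb E|x_2(t)|\,dt=T\,\mathbb E|x_1(0)|,$$

which is impossible for $T<2$.

## 3 Construction of the feedback

We first describe the procedure for $\Omega\subset\mathbb R^d$. It is justified in Appendix A. The starting point is the identity

$$\operatorname{div}\big(a[g_i,Y]\big)=\operatorname{div}\big(\operatorname{div}(aY)\,g_i-\operatorname{div}(ag_i)\,Y\big), \tag{3}$$

valid for any function $a$ and vector field $Y$. It replaces a probability flux along a bracket by fluxes along shorter brackets, without affecting the density.

> **Algorithm 1: Realizing a flow**
>
> **Data:** system (1), the generator $v$ of $\Phi$, and $p_t=(\Phi_t)_\#p_0$.
>
> 1. Expand $p_t(v_t-g_0)$ in iterated brackets of $g_1,\dots,g_m$.
> 2. Apply (3) until only the $g_i$ remain. Divide their coefficients by $p_t$ to obtain a feedback $\pi^0$.
> 3. Cover $\Omega$ by a locally finite sequence of compact sets $C_1,C_2,\dots$
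> 4. **For** $j=1,2,\dots$:
>    - (a) Add short density-preserving pulses near $C_j$ that make the linearized problem solvable there.
>    - (b) Adjust them by a Nash–Moser iteration to obtain (ii) near $C_j$.
>    - (c) Use the earlier pulses to remove the error this creates near $C_1\cup\dots\cup C_{j-1}$.

**Remark 2 (Practical aspects).** Steps 1 and 2 are explicit, and $p_t$ solves the Liouville equation for $\pi^0$. The trajectories of $\pi^0$, however, may be far from those of $\Phi$ and may leave $\Omega$. Step 4 repairs this. It is an existence argument that uses large, fast inputs, and we claim no bound on their size.

**Remark 3 (Where the difficulty lies).** A correction must satisfy $\operatorname{div}(p_t\sum_iu_ig_i)=0$ at every instant. This constraint is destroyed by multiplication by functions, the operation on which [8] relies. It also changes with time, so a maneuver cannot be undone by running it backwards. Each pulse therefore leaves an error at the edge of its support, where the pulse is too weak to correct it. Step 4 pushes these errors out of every compact set.

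## 4 Theoretical Analysis and Results

We make one assumption, and it does not involve the drift.

**Assumption 1 (Bracket condition).** At each point of $\Omega$, the fields $g_1,\dots,g_m$ and their iterated Lie brackets span the tangent space.

The rank of $g_1,\dots,g_m$ may vary, and the required bracket length may be unbounded. All proofs are in Appendix A.

**Theorem 4.1 (Exact realization of flows).** *Under Assumption 1, Problem 1 has a solution for every $\Phi$, $p_0$, $\mathcal T$, $\ell$ and $\varepsilon$.*

The tolerance may tend to zero as $t\to T$. The theorem therefore controls the terminal time even when the target is singular.

**Corollary 4.2 (The closed loop generates the same samples).** *Let Assumption 1 hold on $\Omega\subset\mathbb R^d$, and suppose the probability flow $\Phi$ is an isotopy on $[0,T)$. For each $\epsilon>0$ there is a complete feedback with*

$$p^{\rm c}_t=p^{\rm f}_{T-t},\qquad|\Psi_t(x)-\Phi_t(x)|<\epsilon\,(T-t)\qquad\text{for all }t<T,\ x\in\Omega.$$

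*From every initial state, the closed loop converges if and only if the probability flow does, and the limits coincide. If $V=0$, $p_{\rm target}=\delta_{x_0}$, and $\Omega$ is $\mathbb R^d$ or a box, every trajectory converges to $x_0$.*

The next result describes how much freedom is left once the density trajectory is fixed.

**Corollary 4.3 (Terminal maps of tracking feedbacks).** *Let $\Omega$ be a compact manifold on which Assumption 1 holds, and let $(p_t)_{t\in[0,T]}$ be a smooth path of positive probability densities. A diffeomorphism $F$ is the time-$T$ map of a smooth feedback with $p^{\rm c}_t=p_t$ for all $t$ if and only if $F$ is isotopic to the identity and $F_\#p_0=p_T$.*

A cost that depends only on the densities, such as the KL cost of [1], cannot distinguish between these maps. For a constant path, the corollary says that every volume-preserving diffeomorphism isotopic to the identity is reached by an admissible motion that is incompressible at all times.

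**Proposition 4.4 (Sharpness).**

1. *If Problem 1 is solvable for all data, the bracket condition holds on an open dense set. If moreover the system is analytic and driftless, it holds everywhere.*
2. *If (ii) holds on a set of times accumulating at $t_*\in I$, then the generator $v$ of $\Phi$ satisfies $v_{t_*}-g_0\in\operatorname{span}\{g_1,\dots,g_m\}$ at every point.*
3. *Under Assumption 1, condition (i) cannot in general be imposed for two initial densities at once.*

## 5 Examples

### 5.1 A five-dimensional bilinear system

One of the test systems in [1] has

$$g_1=\partial_1+x_2\partial_3+x_3\partial_4+x_4\partial_5,\qquad g_2=\partial_2,\qquad\Omega=(-4,4)^5.$$

Successive brackets of $g_2$ with $g_1$ give $\partial_3,\partial_4,\partial_5$ up to sign. The boundary has corners, and both fields are tangent to the face $x_3=4$ where $x_2=0$. So this domain is outside the scope of the theorem in [1]. Corollary 4.2 applies to it with $V=0$ and any target, and it still applies if a smooth drift is added.

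### 5.2 Unicycle robot

Let $g_1=\cos x_3\,\partial_1+\sin x_3\,\partial_2$, $g_2=\partial_3$ and $g_3=[g_2,g_1]$. These fields are orthonormal and divergence free. For the reversed heat flow, $pv=\sum_{i=1}^3(g_ip)\,g_i$, and Steps 1 and 2 give

$$\pi^0_1=\frac{g_1p-g_2g_3p}{p},\qquad\pi^0_2=\frac{g_2p+g_1g_3p}{p}.$$

Second derivatives of the density replace the sideways component of the score.

For an infinite horizon, take $\Omega=\mathbb R^3$, $\Phi_t(x)=e^{-t}x$, $\mathcal T=\mathbb N$ and $\varepsilon=e^{-t}$. Theorem 4.1 gives one smooth time-varying feedback such that every trajectory satisfies $x(n)=e^{-n}x(0)$ and $|x(t)-e^{-t}x(0)|<e^{-t}$. In addition, $e^tx(t)$ is standard Gaussian for all $t$ whenever $x(0)$ is. The origin need not be an equilibrium between the sampling times.

## 6 Conclusion

Under the bracket condition, an underactuated system can reproduce both the densities and the samples of a diffusion model, although it cannot follow the score. Two questions remain open. One is to estimate the control effort that exactness requires. The other is to describe the terminal maps compatible with a density trajectory when controllability depends on the drift, where Remark 1 shows that new obstructions appear.

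## References

[1] K. Elamvazhuthi, D. Gadginmath, F. Pasqualetti. Denoising diffusion-based control of nonlinear systems. arXiv:2402.02297.

[2] K. Elamvazhuthi, D. Gadginmath, F. Pasqualetti. Score matching diffusion based feedback control and planning of nonlinear systems. arXiv:2504.09836.

[3] K. Elamvazhuthi. Flow matching for measure transport and feedback control of control-affine systems. arXiv:2510.02706.

[4] K. Elamvazhuthi. Notes on generative modeling for feedback control and planning. arXiv:2609.33164.

[5] Y. Song et al. Score-based generative modeling through stochastic differential equations. ICLR, 2021.

[6] B. Khesin, P. Lee. A nonholonomic Moser theorem and optimal transport. *J. Symplectic Geom.* 7 (2009).

[7] J. Moser. On the volume elements on a manifold. *Trans. AMS* 120 (1965).

[8] A. Agrachev, M. Caponigro. Controllability on the group of diffeomorphisms. *Ann. Inst. H. Poincaré C* 26 (2009); see also arXiv:0804.4403.

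[9] S. Arguillère, E. Trélat. Sub-Riemannian structures on groups of diffeomorphisms. arXiv:1409.8378.

[10] W. Liu. An approximation algorithm for nonholonomic systems. *SIAM J. Control Optim.* 35 (1997).

[11] A. Agrachev, A. Sarychev. Control in the spaces of ensembles of points. *SIAM J. Control Optim.* 58 (2020).

[12] A. Agrachev, B. Kazandjian. Approximate controllability on the group of volume-preserving diffeomorphisms. arXiv:2601.16939.

[13] M. Gromov. Carnot–Carathéodory spaces seen from within. In *Sub-Riemannian Geometry*, Birkhäuser, 1996.

[14] P. Pansu. Submanifolds and differential forms on Carnot manifolds, after M. Gromov and M. Rumin. arXiv:1604.06333.

[15] J.-M. Coron. Global asymptotic stabilization for controllable systems without drift. *Math. Control Signals Systems* 5 (1992).

[16] M. Gromov. *Partial Differential Relations*. Springer, 1986.

[17] J.-M. Coron, P. Lissy. Local null controllability of the three-dimensional Navier–Stokes system with a distributed control having two vanishing components. *Invent. Math.* 198 (2014).

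[18] H. Sussmann. Orbits of families of vector fields and integrability of distributions. *Trans. AMS* 180 (1973).

[19] R. Hamilton. The inverse function theorem of Nash and Moser. *Bull. AMS* 7 (1982).

[20] M. Costabel, A. McIntosh. On Bogovskiĭ and regularized Poincaré integral operators for de Rham complexes on Lipschitz domains. *Math. Z.* 265 (2010).

[21] T. Nagano. Linear differential systems with singularities and an application to transitive Lie algebras. *J. Math. Soc. Japan* 18 (1966).

## Appendix A. Analysis

We will write $\Psi_t=\Phi_t\circ\theta_t$, where $\theta_t$ preserves the measure $\mu$ with density $p_0$. This leads to time-dependent control fields. In Sections A.1–A.4 we assume $d\ge2$, and divergences and adjoints refer to $\mu$. For compact $W$, let $\mathcal G(W)$ be the group of $\mu$-preserving diffeomorphisms supported in $W$, with the $C^\infty$ topology. Differential operators are linear, act in $x$, have locally finite order, and have coefficients that are smooth in all variables.

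### A.1 Horizontal fields and bivectors

For a bivector field $\beta$, define the vector field $\operatorname{Div}\beta$ by

$$\int\lambda(\operatorname{Div}\beta)\,d\mu=-\int d\lambda(\beta)\,d\mu$$

for all compactly supported one-forms $\lambda$. Then $\operatorname{div}\operatorname{Div}\beta=0$, and $\operatorname{Div}$ commutes with pullback by $\mu$-preserving diffeomorphisms. The formula $d\lambda(X,Y)=X\lambda(Y)-Y\lambda(X)-\lambda([X,Y])$ gives

$$\operatorname{Div}(aX\wedge Y)=a[X,Y]+\operatorname{div}(aX)\,Y-\operatorname{div}(aY)\,X. \tag{4}$$

Taking the divergence proves (3).

A *system* on an interval $J$ is a smooth family $X=(X^t_1,\dots,X^t_m)_{t\in J}$ of vector fields that satisfies the bracket condition for each $t$. A field is *horizontal* if it equals $\sum_iu_iX^t_i$ with smooth $u_i$. For an isotopy $\gamma$, the system $\gamma^*X$ consists of the fields $\gamma_t^*X_i^t$.

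**Lemma A.1 (Horizontal decomposition).** *There are differential operators $P^t_i$ and $S^t$ such that every vector field $w$ satisfies*

$$w=\sum_i(P^t_iw)\,X^t_i+\operatorname{Div}S^tw. \tag{5}$$

*If the brackets of length at most $k+1$ span at a given $(\tau,y)$, we can take $S$ of order at most $k-1$ near $(\tau,y)$. For $k=0$ this means $S=0$ there.*

*Proof.* For each right-nested bracket $Y$ we claim that $aY=\sum_i(P_{Y,i}a)X_i+\operatorname{Div}S_Ya$, with $S_Y$ of order at most $\operatorname{length}(Y)-2$. For length one, take $S_Y=0$. By (4), the induction step holds with

$$S_{[X_i,Y]}\,a=aX_i\wedge Y-S_Y\big(\operatorname{div}(aX_i)\big).$$

Local bases of brackets and a partition of unity on $J\times\Omega$ give a locally finite expansion $w=\sum_Y\lambda_Y^t(w)Y$, with smooth one-forms $\lambda^t_Y$. Near $(\tau,y)$ we may use only brackets of length at most $k+1$. Apply the claim to each term. ∎

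A family $B_t$ of differential operators from functions to bivector fields is *admissible* for $X$ if

$$\operatorname{Div}B_ta=\sum_i(Q_{i,t}a)X^t_i$$

for some differential operators $Q_{i,t}$. It turns an arbitrary function into a horizontal divergence-free field. Put $(\phi^*B)a=\phi^*\big(B(a\circ\phi^{-1})\big)$. If $\gamma$ preserves $\mu$, then $\gamma_t^*B_t$ is admissible for $\gamma^*X$.

**Lemma A.2 (An admissible operator with known principal part).** *Let $Y,Z$ be two of the fields $X_i$, and let the brackets of length at most $k+1$ span at $(\tau,y)$. There is an admissible $B$ of order at most $k$ such that, near $(\tau,y)$,*

$$Ba=(Y^ka)\,Y\wedge Z+\text{terms of order less than }k.$$

*Proof.* Put $\mathsf Da=\operatorname{div}(aY)$, $Z_0=Z$ and $Z_{j+1}=[Y,Z_j]$. Define

$$Ba=\sum_{j=0}^k(-1)^j(\mathsf D^{k-j}a)\,Y\wedge Z_j-(-1)^kS(aZ_{k+1}).$$

By (4), modulo multiples of $Y$, applying $\operatorname{Div}$ to the sum gives

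$$\sum_{j=0}^k(-1)^j\big[(\mathsf D^{k-j}a)Z_{j+1}+(\mathsf D^{k-j+1}a)Z_j\big]=(\mathsf D^{k+1}a)Z+(-1)^kaZ_{k+1}.$$

By (5), the last term of $Ba$ replaces $aZ_{k+1}$ with $\sum_iP_i(aZ_{k+1})X_i$. So $B$ is admissible. Near $(\tau,y)$, only the term $j=0$ has order $k$. To make the order at most $k$ everywhere, replace $a$ by $\zeta a$, where $\zeta$ is a cutoff equal to one near $(\tau,y)$. ∎

### A.2 The reference loop

The formal adjoint $B^\dagger$ maps two-forms to functions. We say that operators $B^1,\dots,B^L$ of order at most $k$ are *$k$-separating at $x$* if every closed two-form $\omega$ with $(B^\nu)^\dagger\omega(x)=0$ for all $\nu$ has zero $k$-jet at $x$. This is injectivity of a linear map on the finite-dimensional space $\mathcal Z^k$ of $k$-jets of closed two-forms. It is therefore an open condition on $x$ and on the coefficients, among operators of order at most $k$.

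**Proposition A.3 (Small separating loops).** *Let $\tau\in J$, let $U$ be open and relatively compact, let $C\subset U$ be compact, and let $\mathcal U$ be an open neighborhood of the identity in $\mathcal G(\overline U)$. There are smooth $\eta_s$ and $u_{i,s}$, compactly supported in $(0,1)\times U$ and odd under $s\mapsto1-s$, with the following properties.*

1. *We have $\operatorname{Div}\eta_s=\sum_iu_{i,s}X^\tau_i$, and the flow $\bar\gamma_s$ of this field stays in $\mathcal U$.*
2. *For each $x\in C$ there are an integer $k$, an admissible $B$ of order at most $k$, and times $0<s_1<\dots<s_L<1$ such that the operators $\bar\gamma_{s_\nu}^*B_\tau$ are $k$-separating at $x$.*

*Proof.* Write $X_i=X_i^\tau$. Let $\mathcal H$ be the vector space of fields $\operatorname{Div}\eta=\sum_iu_iX_i$ with $\eta$ and $u$ compactly supported in $U$.

*Step 1: germs of $\mathcal H$.* Let $w$ be horizontal and divergence free near $y\in U$. By the Poincaré lemma, $w=\operatorname{Div}\beta$ near $y$. Take a cutoff $\zeta$ with small support, equal to one near $y$. The field $z=\operatorname{Div}(\zeta\beta)-\zeta w$ vanishes near $y$. By (5),

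$$\operatorname{Div}(\zeta\beta-Sz)=\zeta w+\sum_i(P_iz)X_i.$$

Hence $w$ agrees near $y$ with an element of $\mathcal H$.

Let $Y$ be horizontal with $Y(y)\ne0$. In a flow box we have $Y=\partial_1$ and $\mu=\varrho\,dx$, so $Y/\varrho$ is divergence free. Thus $\mathcal H$ contains a positive multiple of $Y$ near $y$. Some $X_i$ is nonzero at $y$, so every horizontal field is a difference of two that are nonzero at $y$. It follows that $\mathcal H$ generates the module of horizontal germs at $y$. In particular, $\mathcal H$ satisfies the bracket condition on $U$.

*Step 2: conjugated fields.* Let $\mathcal R$ be the set of endpoints of paths in $\mathcal U$ that start at the identity and consist of finitely many arcs $s\mapsto e^{sh}\circ\phi$ with $h\in\mathcal H$. Put $\mathcal F=\{\phi^*h:\phi\in\mathcal R,\ h\in\mathcal H\}$. We claim that

$$\psi\in\mathcal R,\ G\in\mathcal F\quad\Longrightarrow\quad\psi\circ e^{sG}\in\mathcal R\ \text{ for small }|s|. \tag{6}$$

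Let $G=\phi^*h$ and $\chi=e^{sG}=\phi^{-1}e^{sh}\phi$. Follow the path to $\phi$, and then the arc to $e^{sh}\phi=\phi\chi$. Retrace the path to $\phi$, composed on the right with $\chi$, to arrive at $\chi$. Then follow the path to $\psi$, composed on the right with $\chi$. The original paths are compact in $\mathcal U$, so the new one stays in $\mathcal U$ for small $s$. This proves (6).

Fix $x\in C$ and let $E=\{G(x):G\in\mathcal F\}$. For small $s_i$, the field $(e^{s_1h_1})^*\cdots(e^{s_jh_j})^*h$ lies in $\mathcal F$. Differentiating shows that $[h_1,[\dots,[h_j,h]]](x)\in\operatorname{span}E$. So $E$ spans $T_x\Omega$.

Choose $h\in\mathcal H$ with $h(x)\neq0$. If all $X_i$ were tangent to a short arc of the trajectory of $h$ through $x$, their brackets would be tangent too, which is impossible for $d\ge2$. So there is $\psi_0\in\mathcal R$ such that two of the fields, say $Y$ and $Z$, are independent at $y=\psi_0(x)$. Take $k$ and $B$ from Lemma A.2 at $(\tau,y)$, with $k=0$ if $d=2$.

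By Step 1, the vectors $e_1=(\psi_0^*Y)(x)$ and $e_2=(\psi_0^*Z)(x)$ lie in $E$. Complete them to a basis $e_1,\dots,e_d\in E$. Use coordinates $x_1,\dots,x_d$ centered at our point, with $\partial_i=e_i$ at the origin.

Let $q$ be a homogeneous polynomial of positive degree that does not involve $x_i$. Take $G\in\mathcal F$ with value $e_i$ at the origin. In a flow box, $G$ has a first integral $f$ with leading term $q$. Multiplying a divergence-free field by a first integral keeps it divergence free. By Step 1, $fG$ is then the germ of an element of $\mathcal F$. Thus

$$\mathcal F\text{ contains a field with leading term }q\,\partial_i. \tag{7}$$

*Step 3: separation.* Let $\mathcal N\subset\mathcal Z^k$ be the common kernel of the functionals

$$\omega\mapsto(\psi^*B_\tau)^\dagger\omega(x)=(B_\tau^\dagger\psi_*\omega)(\psi(x)),\qquad\psi\in\mathcal R.$$

We show that $\mathcal N=0$. Suppose $G\in\mathcal F$ vanishes at $x$. Replace $\psi$ by $\psi e^{sG}$, as (6) allows, and differentiate at $s=0$. This shows that the Lie derivative $\mathcal L_G$ preserves $\mathcal N$.

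For $0\le j\le k$, let $\mathcal N_j$ be the space of degree-$j$ parts of those elements of $\mathcal N$ that have no terms of lower degree. Its elements are closed two-forms with homogeneous coefficients. By (7), $\mathcal N_j$ is invariant under the fields $x_{i'}\partial_i$ with $i'\ne i$. These generate $\mathfrak{sl}_d$, so $\mathcal N_j$ is invariant under $SL_d(\mathbb R)$.

Suppose $0\ne\omega\in\mathcal N_j$, and let $\mathsf R=\sum_ix_i\partial_i$. Cartan's formula gives $d\iota_{\mathsf R}\omega=(j+2)\omega\ne0$. Hence $\omega_v(v,w)\ne0$ for some vectors $v,w$, which must be independent. After rescaling $w$ and acting by $SL_d(\mathbb R)$, we may assume

$$\omega_{12}(1,0,\dots,0)\ne0. \tag{8}$$

Suppose $j=k$. By Lemma A.2, the functional for $\psi_0$ takes the value $(-1)^kk!\,\omega_{12}(1,0,\dots,0)$ on $\omega$. This contradicts (8), so $\mathcal N_k=0$.

Suppose $j<k$, which forces $d\ge3$. Let $G_0=x_1x_3\partial_2$. By (7), $\mathcal L_{G_0}\omega\in\mathcal N_{j+1}$. Its component

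$$(\mathcal L_{G_0}\omega)_{13}=x_1x_3\,\partial_2\omega_{13}+x_3\omega_{23}+x_1\omega_{12}$$

is nonzero at $(1,0,\dots,0)$ by (8). So $\mathcal N_j\ne0$ implies $\mathcal N_{j+1}\ne0$. Since $\mathcal N_k=0$, every $\mathcal N_j$ vanishes, and $\mathcal N=0$.

*Step 4: the loop.* Since $\mathcal Z^k$ has finite dimension, finitely many of the operators $\psi^*B_\tau$ are $k$-separating at $x$, and hence near $x$. Cover $C$ by finitely many such neighborhoods. During $0<s<1/2$, visit each of the corresponding diffeomorphisms $\psi$, returning to the identity along the same path each time. Parametrize every arc so that it is stationary near its ends. Extend $\eta$ and $u$ to $[1/2,1]$ by oddness. ∎

### A.3 Exact local solvability

We use two published results.

**Nash–Moser theorem** [19, Theorem III.1.1.3]. Let $F$ be a smooth tame map from an open subset of a tame Fréchet space to a tame Fréchet space. If its derivative has a smooth tame family of right inverses, then $F$ is locally surjective near every point, and hence open.

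**Bogovskiĭ operators** [20]. Let $K\subset\mathbb R^d$ be a closed ball with Lebesgue measure. There are linear operators $H_0,H_1$, bounded in every Sobolev norm and preserving smoothness and support in $K$, such that $\operatorname{div}H_0q=q$ if $\int q=0$, and $\operatorname{Div}H_1\xi=\xi$ if $\operatorname{div}\xi=0$. These are the operators of [20] on forms of degree $d$ and $d-1$.

**Proposition A.4 (Reaching nearby volume-preserving maps).** *Let $\mathbf B^n_s$ and $\mathbf B^\infty_s$, $s\in[0,1]$, be operators of order at most $k$ from $\mathbb R^L$-valued functions to bivector fields. Assume that $\mathbf B^n\to\mathbf B^\infty$, with coefficients converging in $C^\infty([0,1]\times K)$. Assume that the $L$ components of $\int_0^1\mathbf B^\infty_s\,ds$ are $k$-separating on $K$. Let $\phi^n\to\mathrm{id}$ in $\mathcal G(K)$.*

*Then for large $n$ there are smooth $a^n$, supported in $[0,1]\times K$ and tending to zero in $C^\infty$, such that the flow of $\operatorname{Div}\mathbf B^n_sa^n_s$ equals $\phi^n$ at $s=1$.*

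*Proof.* *Step 1: a map between linear spaces.* Consider triples $(\mathbf B,a,q)$ near $(\mathbf B^\infty,0,0)$. Here $a$ is as in the statement, and $q$ is a smooth function supported in $K$ with $\int q=0$. Let $\theta_s$ be the flow of $\operatorname{Div}\mathbf B_sa_s$. Let $\sigma_q$ be the time-one map of $H_0q/(1+(1-s)q)$. This field transports the densities $1+(1-s)q$, so $\det D\sigma_q=1+q$. Define

$$f=\theta_1\circ\sigma_q,\qquad F(\mathbf B,a,q)=(\mathbf B,\,f-\mathrm{id}).$$

The second component is a smooth $\mathbb R^d$-valued function supported in $K$, and

$$\det Df=1+q. \tag{9}$$

*Step 2: a right inverse of the derivative.* The operator $\overline{\mathbf B}=\int_0^1\theta_s^*\mathbf B_s\,ds$ has order at most $k$. It is $k$-separating on $K$ when the triple is close to the base point. Thus $\overline{\mathbf B}^\dagger\omega(x)=A(x)\,j^k\omega(x)$ for closed $\omega$, where $A(x):\mathcal Z^k\to\mathbb R^L$ is injective.

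Let $R(x)$ be $(A^\top A)^{-1}A^\top$ followed by the projection of a jet to its value. Then $R\,\overline{\mathbf B}^\dagger d\lambda=d\lambda$ for every one-form $\lambda$. Taking adjoints gives

$$\operatorname{Div}\overline{\mathbf B}(R^\top\beta)=\operatorname{Div}\beta\qquad\text{for all smooth }\beta\text{ supported in }K. \tag{10}$$

A variation $\dot w_s$ of the generator of $\theta$ produces the variation

$$\dot\theta_s=D\theta_s\int_0^s\theta_{s'}^*\dot w_{s'}\,ds'. \tag{11}$$

Write $f'(\dot{\mathbf B},\dot a,\dot q)$ for the derivative of $f$ with respect to the triple. For $\dot a_s=c\circ\theta_s^{-1}$, formula (11) gives

$$f'(0,\dot a,0)\circ f^{-1}=(\theta_1)_*\operatorname{Div}\overline{\mathbf B}c. \tag{12}$$

Let $\Lambda z=\det Df\cdot\operatorname{div}(z\circ f^{-1})\circ f$, the derivative of the Jacobian determinant at $f$. It has integral zero for $z$ supported in $K$. By (9), $\Lambda f'(\dot{\mathbf B},\dot a,\dot q)=\dot q$.

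Given a vector $(\dot{\mathbf B},z)$ in the target space, set

$$\dot q=\Lambda z,\qquad\tilde z=z-f'(\dot{\mathbf B},0,\dot q),\qquad\xi=\theta_1^*(\tilde z\circ f^{-1}),\qquad\dot a_s=(R^\top H_1\xi)\circ\theta_s^{-1}.$$

Then $\Lambda\tilde z=0$, so $\operatorname{div}\xi=0$. By (10) and (12), $f'(0,\dot a,0)=\tilde z$. Hence the derivative of $F$ maps $(\dot{\mathbf B},\dot a,\dot q)$ to $(\dot{\mathbf B},z)$.

*Step 3: tameness.* Grade all spaces by the $C^N$ norms in all their variables. Seeley extension in $s$ and across $\partial K$ makes them tame direct summands of spaces of smooth functions on a torus. They are therefore tame [19, §II.1.3]. Differentiation, integration in $s$, smooth pointwise operations, composition, and inversion of diffeomorphisms are smooth tame maps [19, §II.2]. The operators $H_0,H_1$ are tame by Sobolev embedding.

The flow is also a smooth tame function of its generator $w$. Indeed, on $C^1$-bounded sets, the tame estimate for composition and Gronwall's inequality bound the $x$-derivatives of $\theta-\mathrm{id}$ of order at most $N$ by $C_N(1+\|w\|_{C^N})$. The equation $\partial_s\theta=w\circ\theta$ gives the same bound for mixed derivatives, by induction on $N$. Formula (11) expresses the derivative of the flow map through $\theta$ and smooth tame operations, so all higher derivatives are tame too.

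Both $F$ and the right inverse in Step 2 are compositions of these operations. Hence $F$ is open.

Since $(\mathbf B^n,\phi^n-\mathrm{id})\to F(\mathbf B^\infty,0,0)$, for large $n$ there are preimages $(\mathbf B^n,a^n,q^n)$ with $a^n\to0$. The map $\phi^n$ preserves volume, so (9) forces $q^n=0$. Then $\sigma_{q^n}=\mathrm{id}$ and $\theta_1=\phi^n$. ∎

### A.4 Cancelling a drift

Time intervals are now compact, and bivector fields depend smoothly on time. A *loop* on $J$ is a $\mu$-preserving isotopy that also ends at the identity. A loop *cancels $\alpha$ for $X$ inside the compact set $W$* if its generator is

$$\operatorname{Div}\alpha_t+\sum_iu_i(t,\cdot)X_i^t,$$

where $\alpha$ and $u$ are smooth and supported in $W$, and $u$ vanishes for $t$ near the ends of $J$. If $\gamma,\gamma'$ have generators $w,w'$, then $\gamma_t\circ\gamma'_t$ has generator $w+\gamma_*w'$. This gives the following rule.

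**Composition rule.** If $\gamma$ cancels $\alpha$ for $X$, and $\gamma'$ cancels $\gamma^*\alpha'$ for $\gamma^*X$, then $\gamma\gamma'$ cancels $\alpha+\alpha'$ for $X$.

For sequences defined on intervals $J_n$ and supported in a fixed compact set, we use two conventions:

- $\gamma^n\to\mathrm{id}$ means convergence in $C^\infty$ with respect to $x$, uniformly in $t\in J_n$;
- $\alpha^n\to0$ means $\int_{J_n}\|\alpha^n_t\|_{C^N}\,dt\to0$ for every $N$.

**Definition 1.** A sequence of systems $X^n$ on $J_n$ is *regular at $x$* if the following holds for some $k$ and $L$. For large $n$ there are interior times $t^n_1<\dots<t^n_L$ and operators $B^{n,\nu}$ of order at most $k$, admissible for $X^n$, such that the coefficients of $B^{n,\nu}_{t^n_\nu}$ converge in $C^\infty_{\rm loc}(\Omega)$. The limits are $k$-separating at $x$. A single system is regular at $x$ if the constant sequence is.

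Since separation is an open condition, we have the following.

- **(R1)** The regular points form an open set.
- **(R2)** If $\gamma^n\to\mathrm{id}$ are $\mu$-preserving isotopies, the sequence $(\gamma^n)^*X^n$ is regular wherever $X^n$ is, with the same limit operators.
- **(R3)** If a sequence is regular on a compact set, then each of its terms with large $n$ is regular on that set.
- **(R4)** If $X$ is regular at $x$ and a $\mu$-preserving isotopy $\gamma$ is the identity on a neighborhood of $x$, then $\gamma^*X$ is regular at $x$.

**Lemma A.5 (Cancellation in a regular region).** *Let $X^n$ be regular on a compact set $A$, and let $W$ be a compact neighborhood of $A$. Let $\alpha^n\to0$ be supported in $A$, and let $\psi^n\to\mathrm{id}$ be $\mu$-preserving isotopies. For large $n$ there are loops $\kappa^n\to\mathrm{id}$ that cancel $(\psi^n)^*\alpha^n$ for $(\psi^n)^*X^n$ inside $W$.*

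*Proof.* Every point of $A$ is the center of a closed ball $K\subset W$, in a chart where $\mu$ is Lebesgue measure, on which one family of limit operators is $k$-separating. Split $\alpha^n$ by a finite partition of unity subordinate to the interiors of such balls. By the composition rule we can cancel the pieces one at a time, absorbing the loops already found into $\psi^n$. So assume $A\subset\operatorname{int}K$. For large $n$ the field $(\psi^n)^*\alpha^n$ is supported in $K$, and it tends to zero. By (R2), it remains to treat $\psi^n=\mathrm{id}$ with $\alpha^n$ supported in $K$.

Let $\phi^n_t$ be the flow of $\operatorname{Div}\alpha^n_t$. By Gronwall's inequality, $\phi^n\to\mathrm{id}$. By (R2), the systems $(\phi^n)^*X^n$ have admissible operators with $B^{n,\nu}_{t^n_\nu}\to B^\nu$, where the $B^\nu$ are $k$-separating on $K$.

Choose $\delta_n>0$ so small that the intervals $[t_\nu^n,t^n_\nu+\delta_n]$ are disjoint and interior to $J_n$. Require also that $s\mapsto B^{n,\nu}_{t^n_\nu+\delta_ns}$ be within $1/n$ of the constant family $B^{n,\nu}_{t^n_\nu}$ in $C^n([0,1]\times K)$. Choose functions $b_1,\dots,b_L\in C_c^\infty(0,1)$ of integral one, supported in disjoint intervals in increasing order. Then

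$$\mathbf B^n_sa=\sum_\nu b_\nu(s)\,B^{n,\nu}_{t^n_\nu+\delta_ns}\,a_\nu$$

satisfies the hypotheses of Proposition A.4. Apply it with target the inverse of the final value of $\phi^n$, and obtain $a^n\to0$.

On $[t_\nu^n,t^n_\nu+\delta_n]$, use the field

$$\delta_n^{-1}b_\nu(s)\operatorname{Div}B^{n,\nu}_ta^n_{\nu,s},\qquad s=(t-t^n_\nu)/\delta_n,$$

and use zero at all other times. This field is smooth and horizontal for $(\phi^n)^*X^n$, with coefficients supported in $K$. Its flow $\lambda^n$ passes through the same diffeomorphisms as the flow of $\operatorname{Div}\mathbf B^n_sa_s^n$ and has the same endpoint. Hence $\kappa^n=\phi^n\lambda^n$ is the required loop. ∎

The next lemma needs no regularity and allows a large drift. The price is a small error away from the region of interest.

**Lemma A.6 (Creating a regular region).** *Let $X$ be a system on $J$. Let $U$ be open and relatively compact, let $C\subset U$ be compact, and let $\alpha$ be supported in $C$. There are loops $\gamma^n\to\mathrm{id}$ and bivector fields $r^n\to0$, vanishing on $C$, such that $\gamma^n$ cancels $\alpha+r^n$ for $X$ inside $\overline U$, and each system $(\gamma^n)^*X$ is regular on $C$.*

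*Proof.* Choose $\zeta\in C_c^\infty(U)$ equal to one on $C$, and a compact neighborhood $C'\subset U$ of $\operatorname{supp}\zeta$. Fix $N$ and an open neighborhood $\mathcal U$ of the identity in $\mathcal G(\overline U)$. Take $\mathcal U$ so small that $\phi^{-1}(\operatorname{supp}\zeta)\subset C'$ for $\phi\in\mathcal U$.

Call a subinterval *good* if, for each $\epsilon>0$, it carries a loop $\gamma$ in $\mathcal U$ and a field $r$ such that:

- $\gamma$ cancels $\alpha+r$ inside $\overline U$, and $\gamma^*X$ is regular on $C$;
- $r$ vanishes on $C$ and near the ends of the subinterval, and $\int\|r_t\|_{C^N}dt<\epsilon$.

Loops on adjacent good intervals concatenate smoothly, since near the junction both have generator $\operatorname{Div}\alpha$. Regularity is kept, because admissible operators extend by a cutoff in time. Since $\mathcal U$, $N$ and $\epsilon$ are arbitrary, it suffices to show that all sufficiently short subintervals are good.

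Suppose not. Then there are intervals $J_n$ shrinking to a point $\tau$ such that the requirement fails on $J_n$ for some $\epsilon_n>0$. Let $\tau_n$ be the left endpoint of $J_n$. Take $\eta,u,\bar\gamma$ from Proposition A.3 for $\tau$, $C'$ and $\mathcal U$. For $t\in J$ put

$$z^t_s=\sum_iu_{i,s}(X^\tau_i-X^t_i),\qquad\eta^t_s=\eta_s-S^tz^t_s.$$

By (5),

$$\operatorname{Div}\eta^t_s=\sum_i(u_{i,s}+P^t_iz^t_s)\,X^t_i. \tag{13}$$

For fixed $t$ this field is odd under $s\mapsto1-s$, so its flow $\bar\gamma^{\,t}_s$ returns to the identity at $s=1$. It converges to $\bar\gamma_s$ as $t\to\tau$.

Let $0<\delta_n\le|J_n|$. For $t=\tau_n+\delta_ns$ with $s\in[0,1]$, set

$$\Gamma^n_t=\bar\gamma^{\,\tau_n}_s,\qquad\rho^n_t=\delta_n^{-1}(\eta^{\tau_n}_s-\eta^t_s).$$

On the rest of $J_n$ set $\Gamma^n=\mathrm{id}$ and $\rho^n=0$. The generator of $\Gamma^n$ is $\operatorname{Div}\rho^n_t+\delta_n^{-1}\operatorname{Div}\eta^t_s$. By (13), $\Gamma^n$ cancels $\rho^n$.

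Since $|t-\tau_n|\le\delta_n$ on the support of $\rho^n$, all its spatial derivatives are bounded independently of $n$ and $\delta_n$. Their time integrals are $O(\delta_n)$. Choose $\delta_n$ so that $\int\|(1-\zeta)\rho^n_t\|_{C^N}dt<\epsilon_n$.

The sequence $(\Gamma^n)^*X$ on $J_n$ is regular on $C'$. Indeed, at the times $\tau_n+\delta_ns_\nu$, the operators $(\Gamma^n_t)^*B_t$ converge to $\bar\gamma_{s_\nu}^*B_\tau$. The fields $(\Gamma^n)^*(\alpha-\zeta\rho^n)$ are supported in $C'$ for large $n$, and they tend to zero because $|J_n|\to0$. Lemma A.5 cancels them inside $\overline U$ by loops $\kappa^n\to\mathrm{id}$.

By the composition rule, $\Gamma^n\kappa^n$ cancels $\alpha+(1-\zeta)\rho^n$. For large $n$ it stays in $\mathcal U$, since $\bar\gamma$ is a compact path in $\mathcal U$. By (R2) and (R3), $(\Gamma^n\kappa^n)^*X$ is regular on $C$ for large $n$. This contradicts the choice of $J_n$ and $\epsilon_n$. ∎

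Call a pair $(X,\beta)$ *solved on a compact set $A$* if $X$ is regular on $A$ and $\beta$ vanishes on a neighborhood of $J\times A$.

**Lemma A.7 (Enlarging the solved region).** *Let $(X,\beta)$ be solved on $A$, which may be empty. Let $C$ be a compact subset of a relatively compact open set $U$. There are loops $\hat\gamma^n\to\mathrm{id}$, cancelling fields $\alpha^n$ for $X$ inside $\overline U$, such that $\big((\hat\gamma^n)^*X,\ (\hat\gamma^n)^*(\beta-\alpha^n)\big)$ is solved on $A\cup C$ for large $n$.*

*Proof.* Choose an open set $U'\supset C$ with closure in $U$, and $\chi\in C^\infty_c(U')$ equal to one near $C$. Apply Lemma A.6 to $\chi\beta$, with the compact set $C'=\operatorname{supp}\chi$ and the open set $U'$. We obtain $\gamma^n$ and $r^n$.

By (R1) there is a cutoff $\zeta$, equal to one near $A$, with compact support in the regular set of $X$. The fields $-\zeta r^n$ tend to zero. They are supported in

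$$(\operatorname{supp}\zeta\cap\overline{U'})\setminus\operatorname{int}C',$$

a compact subset of $U\setminus C$ on which $X$ is regular. Apply Lemma A.5 to the constant sequence $X$, with $\psi^n=\gamma^n$ and $W\subset U\setminus C$. It gives loops $\kappa^n\to\mathrm{id}$ that cancel $-(\gamma^n)^*(\zeta r^n)$ and equal the identity near $C$.

The loop $\hat\gamma^n=\gamma^n\kappa^n$ cancels $\alpha^n=\chi\beta+(1-\zeta)r^n$. The difference

$$\beta-\alpha^n=(1-\chi)\beta-(1-\zeta)r^n$$

vanishes on a neighborhood of $A\cup C$ that does not depend on $n$. Its pullback therefore vanishes near $A\cup C$ for large $n$. The system $(\hat\gamma^n)^*X$ is regular on $C$ by (R4), and on $A$ for large $n$ by (R2) and (R3). ∎

### A.5 Proofs of the main results

*Proof of Theorem 4.1.* Let $v$ be the generator of $\Phi$. Put

$$X^t_i=\Phi_t^*g_i,\qquad w_t=\Phi_t^*(g_0-v_t),\qquad\beta_t=S^tw_t,$$

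with $P$ and $S$ given by Lemma A.1 on $I$. Suppose an isotopy $\theta$ has generator

$$\operatorname{Div}\beta_t+\sum_iu_iX^t_i \tag{14}$$

with smooth $u$. By (5), this field equals $w_t+\sum_i(u_i-P^t_iw_t)X^t_i$. Hence $\Psi_t=\Phi_t\circ\theta_t$ is the closed-loop flow of

$$\pi_i(t,\cdot)=(u_i-P^t_iw_t)\circ\Phi_t^{-1}.$$

Condition (i) holds if $\theta_t$ preserves $\mu$, and (ii) holds if $\theta_t=\mathrm{id}$ for $t\in\mathcal T$. If $d=1$, then $\beta=0$ and we take $\theta=\mathrm{id}$. Assume $d\ge2$.

Enlarge $\mathcal T$ so that it cuts $I$ into a locally finite family of compact intervals, and fix one of them, $J$. Give $\Omega$ a complete Riemannian metric. Choose compact sets $C_j$ covering $\Omega$, and a locally finite family of relatively compact open sets $U_j\supset C_j$.

Starting with $\theta^0=\mathrm{id}$ and $\alpha^0=0$, we construct loops $\theta^j$ on $J$ such that:

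- (a) $\theta^j$ cancels a field $\alpha^j$ for $X$, with coefficients $u^j$;
- (b) $\big((\theta^j)^*X,\ (\theta^j)^*(\beta-\alpha^j)\big)$ is solved on $C_1\cup\dots\cup C_j$;
- (c) $\theta^j_t$ moves each point by less than one, and $\Phi_t\theta^j_t$ satisfies (iii) on $J\times\Omega$.

Given $\theta^{j-1}$, apply Lemma A.7 to its pair in (b), with $C=C_j$ and $U=U_j$. For the resulting loop $\hat\gamma$ and field $\alpha$, set

$$\theta^j=\theta^{j-1}\hat\gamma,\qquad\alpha^j=\alpha^{j-1}+(\theta^{j-1})_*\alpha.$$

This gives (a) and (b). The maps change only on the compact set $J\times\overline{U_j}$, and $\hat\gamma$ can be taken arbitrarily close to the identity in $C^\infty$. So the strict inequalities in (c) can be preserved.

Step $j$ changes $\alpha^j$ and $u^j$ only on $\theta_t^{j-1}(\overline{U_j})$, which lies within distance one of $\overline{U_j}$. By completeness, these enlarged sets are still locally finite. Thus $\theta^j$, $\alpha^j$ and $u^j$ are eventually constant on each compact set. Let $\theta$, $\alpha^\infty$ and $u$ be their smooth limits.

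Each $\theta_t$ is injective and is locally a $\mu$-preserving diffeomorphism. It is also onto. Indeed, the points $(\theta^j_t)^{-1}(y)$ lie in the compact unit ball about $y$, on which $\theta^j=\theta$ for large $j$. So $\theta$ is a loop. By (b), $\alpha^\infty=\beta$, and hence the generator of $\theta$ is (14). By (c), condition (iii) holds on $J$.

On each compact subset of $\Omega$, the coefficient $u$ vanishes for $t$ near the ends of $J$. The coefficients built on the different intervals therefore join into a smooth function on $I\times\Omega$. The flow of (14) is the concatenation of the loops, and it has all the required properties. ∎

*Proof of Corollary 4.2.* Apply Theorem 4.1 with $\ell=0$ and $\varepsilon(t,x)=\epsilon(T-t)$. It remains to check that $\Phi_t(x)\to x_0$ for a Dirac target. On $\mathbb R^d$, equation (2) gives

$$\Phi_t(x)=x_0+\sqrt{1-t/T}\,(x-x_0).$$

On a box, the heat kernel is a product of one-dimensional kernels, so $\Phi_t$ is a product of increasing maps. Each factor preserves the quantile level of a point. The marginals converge weakly to Dirac masses, so every quantile of level in $(0,1)$ converges to the corresponding coordinate of $x_0$. ∎

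*Proof of Corollary 4.3.* Necessity is clear. Conversely, let $F_t$ be an isotopy with $F_T=F$, and put $q_t=(F_t)_\#p_0$. Fix a Riemannian metric, and let $\varphi_t$ be the zero-mean solution of $\Delta\varphi_t=q_t-p_t$. As in [7], the flow of

$$\frac{\nabla\varphi_t}{(1-s)q_t+sp_t},\qquad s\in[0,1],$$

ends at a diffeomorphism $M_t$ with $(M_t)_\#q_t=p_t$. It depends smoothly on $t$, and $M_0=M_T=\mathrm{id}$. Apply Theorem 4.1 to $\Phi_t=M_t\circ F_t$ with $\mathcal T=\{T\}$. ∎

*Proof of Proposition 4.4.* (1) The set where the bracket condition holds is open. If it is not dense, the Lie algebra of $g_1,\dots,g_m$ has constant rank less than $d$ on some open set. By the Frobenius theorem, a smaller chart has a coordinate $z$ with $g_iz=0$ for $i\ge1$ and $|g_0z|\le c$ for some constant $c$. Every trajectory in this chart satisfies $|\dot z|\le c$. Choose an isotopy that moves a point inside the chart and changes $z$ by more than $ct$ in some time $t$. Then (iii) fails for small $\varepsilon$.

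Any two points of $\Omega$ are joined by an isotopy, so (ii) implies controllability. For analytic driftless systems, Nagano's theorem [21] identifies the tangent space of an orbit with the value of the Lie algebra. Hence the bracket condition holds everywhere.

(2) Continuity and difference quotients give $\Psi_{t_*}=\Phi_{t_*}$ and $\partial_t\Psi_{t_*}=\partial_t\Phi_{t_*}$. So the two generators agree at $t_*$.

(3) Take the unicycle on $\mathbb R^3$ and $\Phi_t(x)=x+(0,t,0)$. Choose two initial densities whose ratio is a strictly increasing function of $x_2$. If (i) held for both, then $\Phi_t^{-1}\circ\Psi_t$ would preserve this ratio, and hence the function $x_2$. The closed loop would then satisfy $\dot x_2=1$ everywhere, which is impossible where $\sin x_3=0$. ∎
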